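\documentclass[reqno,11pt]{amsart}

\usepackage[a4paper,margin=24mm]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\entropy}{\mathbf H}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Entropies of CIR and Bessel processes at finite times]{Shannon and noninteger-order entropies of Cox--Ingersoll--Ross and Bessel processes: differential independence and sharp approximation bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the limit theorems of Kucha, Mishura and Ralchenko for the entropies of the Cox--Ingersoll--Ross (CIR) and squared Bessel processes can be refined at finite times. We assume a deterministic positive initial value, more than one degree of freedom, and orders for which the entropies are finite. For either process, the Shannon entropy and the R\'enyi entropies of noninteger orders satisfy no algebraic differential equation in time. They also satisfy no joint equation, even when different orders and degrees of freedom are combined, the other parameters being fixed. Within six families of entropies, we identify exactly the members that satisfy such an equation. For all the others, the long-time expansion of the CIR entropy in powers of $e^{-bt}$ diverges, and we find the asymptotics of its least truncation error. Their best uniform approximations on $[t_0,\infty)$, $t_0>0$, by polynomials and rational functions of degree $N$ in $e^{-bt}$ have errors $\exp\{-(c+o(1))N^{2/3}\}$ and $\exp\{-(2\pi^2+o(1))N/\log N\}$, respectively. Here $c$ is explicit in terms of the first zero of a Bessel function. The same estimates hold for the rescaled squared Bessel process in the variable $1/t$.
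\end{abstract}

\maketitle

\section{Introduction}

An explicit probability density need not have an explicit entropy. For the gamma distribution, the Shannon, R\'enyi, generalized R\'enyi, Tsallis and Sharma--Mittal entropies are all given by short formulas \cite{BMR}. For its close relative, the noncentral chi-squared distribution, one generally has to work with integrals, bounds and limits. It is natural to ask whether this is unavoidable.

The question matters for the Cox--Ingersoll--Ross (CIR) and squared Bessel processes, whose marginal laws are scaled noncentral chi-squared distributions. Kucha, Mishura and Ralchenko \cite{KMR} studied six entropies of these processes as functions of time and of the parameters. They found the limits as $t\to\infty$ in closed form and proved continuity as the mean-reversion parameter $b$ tends to zero. Two improvements suggest themselves. One could look for a formula valid at each finite time, or at least for identities that connect entropies of different orders and dimensions. Failing that, one could add correction terms to the limit and hope to obtain a convergent series.

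We show that, apart from a list of integer-order cases, neither improvement is possible. First, the entropies outside this list satisfy no algebraic differential equation. Hence they cannot be written as finite expressions in elementary, Bessel or hypergeometric functions, even if inverse functions and antiderivatives are allowed. More strongly, the Shannon entropies and the R\'enyi entropies of all noninteger orders, taken over all numbers $k>1$ of degrees of freedom for which they are finite, are algebraically independent together with all their time derivatives.

Second, we measure how well the entropies outside the list can be approximated. For the CIR process they have an asymptotic expansion in powers of $e^{-bt}$, but it diverges for every $t$. Its best truncation leaves an error $\exp\{-(\kappa+o(1))e^{bt}\}$, where $\kappa$ is determined by the first zero of a Bessel function. We also prove lower bounds for arbitrary polynomial and rational approximations in $e^{-bt}$, and show that the constants in their exponents are attained.

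Several related impossibility results are known. Watanabe, Yamazaki and Aoyagi \cite{WYA} proved that the Kullback information of a normal mixture is not analytic in its parameters. The preprints \cite{MIMO,REE} exclude certain classes of formulas for a channel capacity and for an entanglement measure. Salazar \cite{Salazar} used Bessel zeros to show that noncentral chi-squared densities are not hyperbolically completely monotone. Differential transcendence over the field of meromorphic germs was proved for the generating series of the Bell numbers by Klazar \cite{Klazar}, and for many related series by Bostan, Di Vizio and Raschel \cite{BDR}. The last two works start from a difference equation, and we have no such equation here. We know of no earlier result of this kind for the entropies of \cite{KMR}.

Our main tool is due to \'Ecalle \cite{Ecalle}; see also \cite{Sauzin}. The logarithm of the Stokes automorphism is a derivation, so it turns a nonlinear relation between divergent series into a linear one. We compute this derivation for the entropy integrals and use the zeros of Bessel functions to separate different orders and dimensions. The approximation results rest on a Stieltjes representation. Its use for late terms and optimal truncation is classical \cite{Dingle}. For rational approximation we adapt Gonchar's treatment of Markov functions \cite{Gonchar}, with Newman's geometric nodes \cite{Newman}.

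Section~\ref{sec:prelim} introduces the notation and divides the entropies into regular and singular ones. Section~\ref{sec:chi} proves the independence theorem for the noncentral chi-squared distribution. Section~\ref{sec:proc} contains the results for the two processes. The analytic lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{The noncentral chi-squared distribution and Bessel zeros}

As in \cite{KMR}, we assume that $k>1$. Put $\nu=k/2-1$ and $\NN=\{1,2,\dots\}$. Let $j_{\nu,n}$ be the $n$th positive zero of the Bessel function $J_\nu$, and set $z_0=0$, $z_n=j_{\nu,n}^2$. The central and noncentral chi-squared variables $X_k$ and $X_{k,\lambda}$ have the densities
\begin{equation}\label{density}
f_k(x)=\frac{x^\nu e^{-x/2}}{2^{\nu+1}\Gamma(\nu+1)},\qquad
f_{k,\lambda}(x)=e^{-\lambda/2}f_k(x)F(\lambda x),\qquad x>0,
\end{equation}
where, by \cite[\S15.41]{Watson},
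\begin{equation}\label{product}
F(z)=\sum_{m=0}^\infty\frac{\Gamma(\nu+1)(z/4)^m}{m!\,\Gamma(\nu+m+1)}
=\prod_{n=1}^\infty\Bigl(1+\frac z{z_n}\Bigr).
\end{equation}
With $\mu=4\nu^2$ and $y_n=(n+\nu/2-1/4)\pi$, McMahon's expansion \cite[\S15.53]{Watson} reads
\begin{equation}\label{mcmahon}
j_{\nu,n}=y_n-\frac{\mu-1}{8y_n}-\frac{(\mu-1)(7\mu-31)}{384y_n^3}+O(n^{-5}),
\end{equation}
and it continues to all orders in $1/y_n$. We also use the function
\begin{equation}\label{phi}
\varphi(\zeta)=\frac{\zeta^\nu F(-\zeta)}{2^{\nu+1}\Gamma(\nu+1)}
=\tfrac12\zeta^{\nu/2}J_\nu(\sqrt\zeta),
\qquad \zeta\varphi''+(1-\nu)\varphi'+\tfrac14\varphi=0.
\end{equation}
Since $|J_\nu'(j_{\nu,n})|\sim(\pi j_{\nu,n}/2)^{-1/2}$, we have
\begin{equation}\label{ell}
\ell_n\coloneqq\log|\varphi'(z_n)|=(\nu-\tfrac32)\log n+O(1).
\end{equation}

\subsection{Entropy functionals}

A pair $(k,\alpha)$ is \emph{admissible} if $k>1$, $\alpha>0$ and $\alpha\nu>-1$. The last inequality is the existence condition $k>2-2/\alpha$ of \cite{KMR}. Only admissible pairs are considered below. For $d=0,1,\dots$ define the \emph{entropy integrals}
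\[
M_{k,\alpha,d}(\lambda)=\int_0^\infty f_{k,\lambda}^\alpha(x)\bigl(\log f_{k,\lambda}(x)\bigr)^d\,dx
=\partial_\alpha^dM_{k,\alpha,0}(\lambda).
\]
The Shannon, R\'enyi, two generalized R\'enyi, Tsallis and Sharma--Mittal entropies of $X_{k,\lambda}$ are
\begin{gather*}
\entropy_S=-M_{k,1,1},\qquad
\entropy_R(\alpha)=\frac{\log M_{k,\alpha,0}}{1-\alpha},\\
\entropy_{GR}(\alpha,\beta)=\frac1{\beta-\alpha}\log\frac{M_{k,\alpha,0}}{M_{k,\beta,0}},\qquad
\entropy_{GR}(\alpha)=-\frac{M_{k,\alpha,1}}{M_{k,\alpha,0}},\\
\entropy_T(\alpha)=\frac{e^{(1-\alpha)\entropy_R(\alpha)}-1}{1-\alpha},\qquad
\entropy_{SM}(\alpha,\beta)=\frac{e^{(1-\beta)\entropy_R(\alpha)}-1}{1-\beta}.
\end{gather*}
Here $\alpha,\beta>0$ and the denominators are nonzero. Note that $\entropy_S=\entropy_{GR}(1)$. Multiplying the random variable by $c>0$ adds $\log c$ to the first four entropies, and the last two formulas remain valid.

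\begin{definition}
A triple $(k,\alpha,d)$ is \emph{regular} if $\alpha\in\NN$ and $d=0$. The \emph{regular entropies} are $\entropy_R(\alpha)$, $\entropy_T(\alpha)$ and $\entropy_{SM}(\alpha,\beta)$ with $\alpha\in\{2,3,\dots\}$, and $\entropy_{GR}(\alpha,\beta)$ with $\alpha,\beta\in\NN$. All other triples and entropies are \emph{singular}.

The \emph{leading order} $\alpha_*$ of a singular entropy is $1$ for $\entropy_S$, the smallest noninteger among $\alpha,\beta$ for $\entropy_{GR}(\alpha,\beta)$, and $\alpha$ in the remaining cases.
\end{definition}

\subsection{Differential independence}

\begin{definition}
A family of analytic functions is \emph{differentially independent} over a field of functions $K$ if its members and all their derivatives are algebraically independent over $K$. When $K$ is not specified, it is the field of rational functions. A single function that is not differentially independent is \emph{differentially algebraic}.
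\end{definition}

Differentially algebraic functions are closed under arithmetic operations, composition, inversion, differentiation and taking antiderivatives; see \cite{Rubel}. They include the elementary functions and, for fixed values of their parameters, the Bessel, incomplete gamma, generalized hypergeometric and Meijer $G$-functions. By a \emph{closed formula} we mean a finite expression formed from these functions by the above operations, with arbitrary constants. Infinite series, and the gamma or zeta function of a varying argument, are not included.

We use the following standard count. If $g_1,\dots,g_r$ are not differentially independent, then
\begin{equation}\label{count}
\operatorname{trdeg}_{\CC}\CC\bigl(t,g_i^{(l)}:i\le r,\ l\le n\bigr)\le(r-1)n+O(1).
\end{equation}
Indeed, differentiating a relation of least degree expresses each sufficiently high derivative $g_i^{(l)}$ of one of the functions rationally through a fixed number of its own derivatives and the derivatives of the others up to order $l+O(1)$.

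\section{Differential independence of the entropy integrals of the noncentral chi-squared distribution}\label{sec:chi}

Let $\mathcal K$ be the field of germs of meromorphic functions at $\lambda=0$.

\begin{theorem}\label{thm:chi}
For admissible pairs $(k,\alpha)$, the following statements hold.
\begin{enumerate}
\item If $(k,\alpha,d)$ is regular, then $M_{k,\alpha,d}$ is entire and satisfies a linear differential equation with polynomial coefficients.
\item The functions $M_{k,\alpha,d}$, where $(k,\alpha,d)$ runs over all singular triples, are differentially independent over $\mathcal K$. Moreover, every nonzero polynomial over $\mathcal K$, evaluated at these functions and their derivatives, is asymptotic to $c\lambda^N$ as $\lambda\downarrow0$, for some $c\ne0$ and some integer $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For $\alpha\in\NN$ the function $F^\alpha$ is entire and is $O(e^{C\sqrt{|z|}})$. By \eqref{density}, $e^{\alpha\lambda/2}M_{k,\alpha,0}(\lambda)$ is entire. Its $m$th Taylor coefficient is that of $F^\alpha$ multiplied by $\mathrm{const}\cdot(2/\alpha)^m\Gamma(\alpha\nu+m+1)$. Power series that satisfy linear differential equations with polynomial coefficients are closed under ordinary and coefficientwise products \cite{Stanley}. Since $F$ is such a series, the claim follows.

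(2) By Lemma~\ref{l:cont}, each $M_{k,\alpha,d}$ is smooth on $[0,\infty)$. Let $\widetilde M_{k,\alpha,d}$ be its Taylor series at zero. It suffices to prove that these formal series are differentially independent over $\mathcal K$, because the asymptotics in the statement is then given by the first term of a nonzero Laurent series. We use the variable $p=-1/\lambda$. As $d/d\lambda=p^2\,d/dp$, we may take all derivatives with respect to $p$.

\emph{Step 1: linearization.} Suppose that a nonzero polynomial $P$ over $\mathcal K$ vanishes at the series $\widetilde M_{k,\alpha,d}$ with singular indices and their derivatives. Choose $P$ of least total degree. Applying the derivation $\Delta$ of Lemma~\ref{l:stokes} gives
\begin{equation}\label{linear}
\sum_{k,\alpha,d}L_{k,\alpha,d}\,\Delta\widetilde M_{k,\alpha,d}=0 .
\end{equation}
Here $L_{k,\alpha,d}$ is a linear differential operator whose coefficients are the partial derivatives of $P$ evaluated at our series. These coefficients belong to $\CC((p^{-1}))$. By minimality of $P$, the operators are not all zero.

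\emph{Step 2: isolating one pair.} Apply Lemma~\ref{l:zeros} to the set of pairs for which some $L_{k,\alpha,d}$ is nonzero. It gives a pair $(k,\alpha)$ and a set $\mathcal N\subset\NN$. Write $L_d=L_{k,\alpha,d}$, and let $D$ be the largest $d$ with $L_d\ne0$. The triple $(k,\alpha,D)$ is singular, so we reach a contradiction once we show that $\alpha\in\NN$ and $D=0$.

For $n\in\mathcal N$, no other pair contributes the exponential $e^{-\alpha z_np/2}$ to \eqref{linear}. By \eqref{delta},
\begin{equation}\label{isolated}
\sum_{d\le D}L_d\,\partial_\alpha^d\bigl[V(\alpha,w_n^+,z_n)-V(\alpha,w_n^-,z_n)\bigr]=0,
\qquad n\in\mathcal N.
\end{equation}
Here $w_n^\pm=(\nu-1)\log p+\ell_n\pm i\pi n$, and $V$ is the series \eqref{V}, which has the form $e^{\alpha(w-zp/2)}(\chi_0+O(p^{-1}))$ with $\chi_0\neq0$.

\emph{Step 3: reduction to a polynomial identity.} The quantities $w_n^\pm$ do not depend on $\alpha$, and they all have the $p$-derivative $(\nu-1)/p$. Treating $w$ as a symbol with these two properties, we get
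\[
\sum_{d\le D}L_d\,\partial_\alpha^dV(\alpha,w,z)
=e^{\alpha(w-zp/2)}\sum_m\Pi_m(w,z)p^{-m},
\]
where $\Pi_m\in\CC[w,z,z^{-1}]$ has degree at most $D$ in $w$. The coefficient of $w^D$ in the last sum is $e^{-\alpha(w-zp/2)}L_DV$.

This coefficient is not zero. Indeed, write $L_D=\sum_{l=0}^ra_l(d/dp)^l$ and note that
\[
e^{-\alpha(w-zp/2)}(d/dp)^lV=\chi_0\,(-\alpha z/2)^l+O(p^{-1}).
\]
For $r+1$ distinct values of $z$, these series form a matrix that is invertible over $\CC[[p^{-1}]]$, by the Vandermonde determinant. If $L_DV$ vanished identically, every $a_l$ would therefore vanish.

Thus some $\Pi=\Pi_m$ has degree exactly $D$ in $w$. Denote its leading coefficient by $q(z)$. Comparing powers of $p$ in \eqref{isolated}, we obtain
\begin{equation}\label{key}
e^{2\pi i\alpha n}\,\Pi(w_n^+,z_n)=\Pi(w_n^-,z_n),\qquad n\in\mathcal N,
\end{equation}
as an identity between polynomials in $\log p$.

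\emph{Step 4: the case $k\ne4$.} Now $\nu\ne1$, so \eqref{key} means that
\[
e^{2\pi i\alpha n}\,\Pi(w+2\pi in,z_n)=\Pi(w,z_n)\quad\text{for all }w\in\CC.
\]
For large $n\in\mathcal N$ we have $q(z_n)\ne0$, and the leading coefficients give $\alpha n\in\NN$. The polynomial $\Pi(\cdot,z_n)$ is then periodic, whence $D=0$. Since $\mathcal N$ contains arbitrarily large coprime pairs, $\alpha\in\NN$.

\emph{Step 5: the case $k=4$.} Here $w_n^\pm=\ell_n\pm i\pi n$, the set $\mathcal N$ has density one, and $\ell_n\sim-\frac12\log n$ by \eqref{ell}. Let $Z\in\CC[\ell,x,z,z^{-1}]$ have leading coefficient in $\ell$ equal to a nonzero multiple of $q(z)$ or $xq(z)$. Then
\begin{equation}\label{powerlog}
Z(\ell_n,n,z_n)\sim c\,n^s(\log n)^l\quad\text{for some }c\ne0\text{ and integers }s,l.
\end{equation}
To see this, note that by \eqref{mcmahon} the coefficient of each power of $\ell$ has a complete asymptotic expansion in descending powers of $n$, and at least one of these expansions is nonzero. Take the highest power of $n$ that occurs, and the highest power of $\ell$ that accompanies it.

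Apply \eqref{powerlog} to $Z=\Pi(\ell\pm i\pi x,z)$. By \eqref{key}, the sequence $e^{2\pi i\alpha n}$ has asymptotics of the same form along $\mathcal N$. The set $\mathcal N$ contains infinitely many pairs $n,n+1$, and taking ratios gives $e^{2\pi i\alpha}=1$. If $D\ge1$, then $Z=\Pi(\ell+i\pi x,z)-\Pi(\ell-i\pi x,z)$ has leading coefficient $2\pi iDxq(z)$, and \eqref{powerlog} contradicts \eqref{key}. Hence $D=0$, which completes the proof.
\end{proof}

\begin{remark}
The regular case can indeed have a closed formula. Squaring \eqref{product} and integrating termwise gives
\[
M_{k,2,0}(\lambda)=\frac{\Gamma(2\nu+1)}{4^{\nu+1}\Gamma(\nu+1)^2}\,e^{-\lambda}\,{}_1F_1\bigl(\nu+\tfrac12;\nu+1;\lambda\bigr).
\]
\end{remark}

\section{Entropies of Cox--Ingersoll--Ross and squared Bessel processes at finite times}\label{sec:proc}

The CIR process $r$ and the squared Bessel process $Y$ solve
\[
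dr_t=(a-br_t)\,dt+\sigma\sqrt{r_t}\,dW_t,\qquad
dY_t=a\,dt+\sigma\sqrt{Y_t}\,dW_t,
\]
where $a,b,\sigma,r_0,Y_0$ are positive constants. We assume that $k=4a/\sigma^2>1$, which is weaker than the Feller condition $k\ge2$. By the classical transition densities \cite{CIR,RY}, both $r_t$ and $Y_t/t$ have the law of $c(u)X_{k,\lambda(u)}$, where
\begin{equation}\label{param}
\begin{aligned}
u&=e^{-bt},& c(u)&=\frac{\sigma^2(1-u)}{4b},& \lambda(u)&=\frac{4br_0}{\sigma^2}\,\frac{u}{1-u}&&\text{for }r_t,\\
u&=1/t,& c(u)&=\frac{\sigma^2}4,& \lambda(u)&=\frac{4Y_0}{\sigma^2}\,u&&\text{for }Y_t/t.
\end{aligned}
\end{equation}

\subsection{Closed formulas and differential relations}

\begin{theorem}\label{thm:proc}
Fix $b$, $\sigma$ and $r_0$. Let $a$ and the orders range over admissible values.
\begin{enumerate}
\item The functions
\[
t\mapsto\entropy_R(r_t;\alpha)\quad(\alpha\notin\NN),\qquad
t\mapsto\entropy_{GR}(r_t;\alpha)\quad(\alpha>0),
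\]
taken for all values of $a$ and $\alpha$, form a differentially independent family. This family includes the Shannon entropies.
\item For each of the six entropies, $t\mapsto\entropy(r_t)$ is differentially algebraic if and only if $\entropy$ is regular. In particular, no singular entropy has a closed formula on any time interval.
\end{enumerate}
Both statements also hold for $Y_t$ with $\sigma,Y_0$ fixed. They remain true if $t>0$ is fixed and the independent variable is the initial value or, for the CIR process, $b$.
\end{theorem}

\begin{proof}
(1) Suppose that $g_1,\dots,g_r$ is a dependent subfamily. Enlarge it so that, whenever it contains $\entropy_{GR}(r_t;\alpha)$ with $\alpha\notin\NN$, it also contains $\entropy_R(r_t;\alpha)$ for the same $a$. Its members correspond to $r$ distinct singular triples through
\[
M_{k,\alpha,0}(\lambda)=e^{(1-\alpha)(\entropy_R(r_t;\alpha)-\log c)},\qquad
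M_{k,\alpha,1}(\lambda)=-M_{k,\alpha,0}(\lambda)\bigl(\entropy_{GR}(r_t;\alpha)-\log c\bigr).
\]
The functions $c$ and $\lambda$ from \eqref{param} do not depend on $a$.

To the field in \eqref{count} adjoin $e^{-bt}$, $\log c$, the functions $M_{k,\alpha,0}(\lambda)$ that occur, and all derivatives of the regular ones among them. By Theorem~\ref{thm:chi}(1), this raises the transcendence degree by an amount bounded in $n$. By the chain rule, the new field contains the derivatives $M^{(l)}_{k,\alpha,d}(\lambda)$, $l\le n$, for all $r$ singular triples. These $r(n+1)$ functions are algebraically independent on every interval, by Theorem~\ref{thm:chi}(2) and analyticity. This contradicts \eqref{count} for large $n$.

(2) Regular entropies are differentially algebraic by Theorem~\ref{thm:chi}(1) and the closure properties. For singular ones, part (1) covers $\entropy_S$, $\entropy_R(\alpha)$ and $\entropy_{GR}(\alpha)$. It also covers $\entropy_T$ and $\entropy_{SM}$, since $\entropy_R$ is an elementary function of either. Finally, a singular $\entropy_{GR}(\alpha,\beta)$ is a nontrivial linear combination of members of the independent family, plus a differentially algebraic function.

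The argument used only that $\lambda$ is nonconstant, that $c$ and $\lambda$ do not depend on $a$, and that both are differentially algebraic. These properties hold in all the other cases listed.
\end{proof}

\subsection{Sharp lower bounds for approximation of the entropies}

Write $\entropy(r_t)$ or $\entropy(Y_t/t)$ as $h(u)$, with $u$ from \eqref{param}. The long-time limit theorem of \cite{KMR} for the CIR process states that $h$ is continuous at $u=0$, where it equals the stationary entropy. Fix $t_0>0$ and let $u_0$ be the corresponding value of $u$. Define
\[
E_N=\inf_P\sup_{0\le u\le u_0}|h(u)-P(u)|,\qquad
R_N=\inf_{P,Q}\sup_{0\le u\le u_0}\Bigl|h(u)-\frac{P(u)}{Q(u)}\Bigr|,
\]
where $P,Q$ are real polynomials of degree at most $N$. For the CIR process, $E_N$ is the least error on $[t_0,\infty)$ of any sum $\sum_{n\le N}c_ne^{-nbt}$.

\begin{theorem}\label{thm:approx}
Let $\entropy$ be a singular entropy with admissible orders and leading order $\alpha_*$. Put
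\[
\kappa=\frac{\alpha_*\sigma^2j_{\nu,1}^2}{8br_0}\quad\text{for }r_t,\qquad
\kappa=\frac{\alpha_*\sigma^2j_{\nu,1}^2}{8Y_0}\quad\text{for }Y_t/t.
\]
Let $\gamma=\alpha_*(\nu-1)+1$ for $\entropy_{GR}(\alpha)$ with $\alpha\notin\NN$, and $\gamma=\alpha_*(\nu-1)$ otherwise. Then $h$ has an asymptotic expansion $\sum h_nu^n$ at zero, and there is a real $C\ne0$ such that
\begin{align}
h_n&\sim(-1)^nC\,\Gamma(n+\gamma)\,\kappa^{-n-\gamma},&&n\to\infty,\label{a1}\\
\inf_{N\ge0}\Bigl|h(u)-\sum_{n<N}h_nu^n\Bigr|&\sim|C|\sqrt{\frac\pi{2\kappa}}\;u^{1/2-\gamma}e^{-\kappa/u},&&u\downarrow0,\label{a2}\\
\log E_N&\sim-3\,(\kappa N^2/u_0)^{1/3},&&N\to\infty,\label{a3}\\
\log R_N&\sim-\frac{2\pi^2N}{\log N},&&N\to\infty.\label{a4}
\end{align}
If instead $\entropy$ is regular, the expansion converges near zero, and $E_N$ and $R_N$ decrease at least geometrically.
\end{theorem}

\begin{proof}
For a regular entropy, $h$ is holomorphic near $[0,u_0]$ by Theorem~\ref{thm:chi}(1). This gives the last statement.

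In general, $h(u)=\Theta(u,M(\lambda(u)))$, where $M$ is a vector of one or two entropy integrals and $\Theta$ is real-analytic near $(0,M(0))$. The map $\lambda(u)$ preserves the upper half-plane and the sign of small real numbers. By Lemma~\ref{l:cont}, $h$ extends holomorphically to a small disc cut along the negative axis, and continuously to its closed upper half. As $x\downarrow0$, Taylor's formula gives
\[
\im h(-x+i0)=\bigl(\nabla_M\Theta(0,M(0))+o(1)\bigr)\cdot\im M(\lambda(-x)+i0).
\]
By \eqref{jump}, one component of $\im M$ dominates the other. It is $M_{k,\alpha_*,1}$ for $\entropy_S$ and $\entropy_{GR}(\alpha)$, and $M_{k,\alpha_*,0}$ for the remaining entropies. The formulas of Section~\ref{sec:prelim} show that the corresponding partial derivative of $\Theta$ is nonzero. Also $-1/\lambda(-x)=1/(\lambda'(0)x)+\mathrm{const}$ and $\kappa=\alpha_*z_1/(2\lambda'(0))$. Therefore
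\[
-\frac1\pi\im h(-x+i0)\sim Cx^{-\gamma}e^{-\kappa/x},\qquad C\ne0,
\]
and Lemma~\ref{l:approx} yields \eqref{a1}--\eqref{a4}.
\end{proof}

\begin{remark}
The proof determines $C$. For the Shannon entropy of the CIR process, with $j=j_{\nu,1}$,
\[
C=-\Bigl(\frac{\sigma^2j}{4br_0}\Bigr)^{\nu-1}J_{\nu+1}(j)\,e^{-\kappa}.
\]
However the number of correction terms is chosen as a function of $t$, the error for large $t$ is thus at least a positive multiple of $\exp\{(\nu-\frac32)bt-\kappa e^{bt}\}$. In contrast, the rate \eqref{a4} is the same for all parameters and all singular entropies.
\end{remark}

\appendix
\section{Auxiliary results}

\subsection{Analytic continuation of the entropy integrals}

In this subsection and the next, $\alpha$ may vary in a small complex neighbourhood of an admissible value. Put
\begin{gather*}
\theta=e^{i\pi\alpha},\qquad g=e^{\alpha/(2p)}p^{\alpha\nu+1},\qquad
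\chi_0=\Gamma(\alpha+1)(2/\alpha)^{\alpha+1},\\
A_n=\int_{z_n}^{z_{n+1}}e^{-\alpha p\zeta/2}|\varphi(\zeta)|^\alpha\,d\zeta,\qquad n\ge0.
\end{gather*}

\begin{lemma}\label{l:cont}
For an admissible pair, $M_{k,\alpha,d}$ is smooth on $[0,\infty)$. It extends holomorphically to $\CC\setminus(-\infty,0]$ and continuously to $\im\lambda\ge0$. Let $\Lambda(p)=\chi_0e^{\alpha\ell_1}p^{\alpha(\nu-1)}e^{-\alpha z_1p/2}$. As $p\to+\infty$,
\begin{equation}\label{jump}
\im M_{k,\alpha,d}(-1/p+i0)\sim\Lambda(p)\cdot
\begin{cases}
\sin\pi\alpha,&d=0,\ \alpha\notin\NN,\\
-\frac12z_1p\sin\pi\alpha,&d=1,\ \alpha\notin\NN,\\
(-1)^\alpha\pi,&d=1,\ \alpha\in\NN.
\end{cases}
\end{equation}
For regular triples this imaginary part is zero.
\end{lemma}

\begin{proof}
Define $\log F$ off $(-\infty,-z_1]$ as the sum of the principal logarithms of the factors in \eqref{product}. Since $z_n\sim\pi^2n^2$, both $\re\log F(z)$ and $|\im\log F(z)|$ are at most $C(1+\sqrt{|z|})$. Hence
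\begin{equation}\label{growth}
|F(z)^\alpha|\le e^{C'(1+\sqrt{|z|})},
\end{equation}
locally uniformly in $\alpha$. The function $F^\alpha$ is continuous on the closed upper half-plane, and $F(-\zeta+i0)^\alpha=\theta^n|F(-\zeta)|^\alpha$ for $z_n<\zeta<z_{n+1}$.

Dominated convergence in
\begin{equation}\label{Mint}
M_{k,\alpha,0}(\lambda)=e^{-\alpha\lambda/2}\int_0^\infty f_k^\alpha(x)F(\lambda x)^\alpha\,dx
\end{equation}
now proves holomorphy and continuity. It also proves smoothness on $[0,\infty)$, because all derivatives of $\log F$ of positive order are bounded there. Cauchy's formula in $\alpha$ transfers these properties to every $d$.

The substitution $x=p\zeta$ gives $M_{k,\alpha,0}(-1/p+i0)=g\sum_{n\ge0}\theta^nA_n$. For real $\alpha$ it follows that
\[
\im M_{k,\alpha,d}(-1/p+i0)=\partial_\alpha^d\Bigl(g\sum_{n\ge1}\sin(\pi n\alpha)A_n\Bigr).
\]
By \eqref{growth}, the terms with $n\ge2$ are together exponentially smaller than $\Lambda(p)$. Watson's lemma gives $gA_1=\Lambda(p)(1+O(1/p))$, locally uniformly in complex $\alpha$, so this relation may be differentiated in $\alpha$. Formula \eqref{jump} follows.
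\end{proof}

\subsection{The logarithm of the Stokes automorphism}

We recall the facts about Borel summation that we need \cite[Sections 7 and 9]{Sauzin}. Consider Laurent series $\psi=\sum_{m\ge m_0}a_mp^{-m}$ whose Borel transform $\sum_{m\ge1}a_m\xi^{m-1}/(m-1)!$ converges near zero and continues, with at most exponential growth, to sectors around both rays $\arg\xi=\pm\pi/4$. These series form a differential algebra $\mathcal A$ containing $\mathcal K$. Taking the Laplace transform along either ray, and keeping the polynomial part, defines homomorphisms $\mathcal B_\pm$ of differential algebras. The function $\mathcal B_\pm\psi$ is holomorphic for large $|p|$ in a sector around the positive axis and has the asymptotic expansion $\psi$ there. For $\psi\in\mathcal K$ it is the ordinary sum.

The maps $\mathcal B_\pm$ extend in the obvious way to $\mathcal A[\log p,\,p^s:s\in\real]$. The sum of a nonzero element is asymptotic to its leading monomial $cp^s(\log p)^l$.

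\begin{lemma}\label{l:stokes}
Fix finitely many admissible pairs. There is a differential algebra $\mathcal T$ of formal sums $\sum_\omega e^{-\omega p}\psi_\omega$ that contains $\mathcal K$ and all $\widetilde M_{k,\alpha,d}$ for these pairs. Here $\omega$ runs over a locally finite subset of $[0,\infty)$, and $\psi_\omega\in\mathcal A[\log p,\,p^s:s\in\real]$. This algebra has a derivation $\Delta$ that commutes with $d/dp$, vanishes on $\mathcal K$, and satisfies
\begin{equation}\label{delta}
\Delta\widetilde M_{k,\alpha,d}=-\sum_{n\ge1}\frac1n\,\partial_\alpha^d\bigl[V(\alpha,w_n^+,z_n)-V(\alpha,w_n^-,z_n)\bigr],
\end{equation}
where $w_n^\pm=(\nu-1)\log p+\ell_n\pm i\pi n$ and
\begin{equation}\label{V}
V(\alpha,w,z)=e^{\alpha(w-zp/2)}\Bigl(\chi_0+\sum_{m\ge1}\chi_m(\alpha,z)p^{-m}\Bigr).
\end{equation}
For fixed $k$, each $\chi_m$ is a polynomial in $1/z$ with coefficients holomorphic in $\alpha$.
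\end{lemma}

\begin{proof}
\emph{Step 1: local series.} Let $G_n$ be the continuation of $|\varphi|^\alpha$ from $(z_n,z_{n+1})$ to the upper and lower half-planes. Then $G_n=\theta^{\mp1}G_{n+1}$ for $\pm\im\zeta>0$. Write $G_n(z_n+\xi)=\xi^{s_n}v_n(\xi)$, where $s_0=\alpha\nu$, $s_n=\alpha$ for $n\ge1$, and $v_n(\xi)=\sum_mc_{n,m}\xi^m$ is holomorphic near zero. Define
\begin{gather*}
U_n^\pm=\int_{z_n}^{z_n+e^{\pm i\pi/4}\infty}e^{-\alpha p\zeta/2}G_n(\zeta)\,d\zeta,\\
\Phi_n=e^{-\alpha z_np/2}\sum_{m\ge0}c_{n,m}\Gamma(s_n+m+1)(\alpha p/2)^{-s_n-m-1}.
\end{gather*}
Termwise integration in \eqref{Mint} gives
\begin{equation}\label{taylor}
\widetilde M_{k,\alpha,d}=\partial_\alpha^d(g\Phi_0).
\end{equation}
For $n\ge1$, the differential equation \eqref{phi} shows that the Taylor coefficients of $\varphi(z_n+\xi)/\varphi'(z_n)$ are polynomials in $1/z_n$ that do not otherwise depend on $n$. Raising this series to the power $\alpha$, we find
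\begin{equation}\label{local}
\theta^{\pm n}g\Phi_n=V(\alpha,w_n^\pm,z_n),\qquad n\ge1,
\end{equation}
with $V$ of the form \eqref{V}.

\emph{Step 2: summation.} For an integer $l>\re s_n$, consider
\[
\frac{\xi^l}{\Gamma(l-s_n)}\int_0^1(1-\tau)^{l-s_n-1}\tau^{s_n}v_n(\tau\xi)\,d\tau .
\]
This function is holomorphic near zero and in sectors around the two rays, where it has subexponential growth by \eqref{growth}. It is holomorphic in $\alpha$, with locally uniform bounds. Its Laplace transform at $\alpha p/2$, whether actual or termwise, is $(\alpha p/2)^{s_n-l}$ times that of $\xi^{s_n}v_n(\xi)$. Consequently, for real $\alpha$, the series
\begin{equation}\label{generators}
e^{\alpha z_np/2}\partial_\alpha^d\Phi_n
\end{equation}
belongs to $\mathcal A[\log p,\,p^s:s\in\real]$, and its two sums are $e^{\alpha z_np/2}\partial_\alpha^dU_n^\pm$.

Let $\mathcal R$ be the differential algebra generated by $\mathcal K$, $\log p$, the powers $p^s$, and the series \eqref{generators} for the given pairs and all $n,d$. Let $\mathcal T$ consist of the sums $\sum e^{-\omega p}\psi_\omega$ with $\psi_\omega\in\mathcal R$. For a function $y$, write $y\approx\sum e^{-\omega p}\psi_\omega$ if, for every $W>0$,
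\[
y-\sum_{\omega\le W}e^{-\omega p}\mathcal B_-\psi_\omega=O(|e^{-Wp}|),\qquad p\to\infty,
\]
in some sector around the positive axis. This relation respects sums and products. It respects derivatives by Cauchy's estimate. The function $y$ determines the formal sum, since the sum of a nonzero element of $\mathcal R$ is not exponentially small.

\emph{Step 3: comparison of the two sums.} Cauchy's theorem between consecutive parallel rays gives $U_n^\pm=A_n+\theta^{\mp1}U_{n+1}^\pm$. Eliminating $A_n$, we get
\[
U_n^+=U_n^--\theta U_{n+1}^-+\theta^{-1}U_{n+1}^+ .
\]
Iterate this identity finitely many times, differentiate it in $\alpha$, and use the bound $\partial_\alpha^dU_m^+=O(|p^de^{-\alpha z_mp/2}|)$. With $T$ denoting the shift $\Phi_n\mapsto\Phi_{n+1}$, the result is
\begin{equation}\label{connection}
\partial_\alpha^dU_n^+\approx\partial_\alpha^d\Bigl[\frac{1-\theta T}{1-\theta^{-1}T}\,\Phi_n\Bigr].
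\end{equation}

Let $\omega_0>0$ be the least of the numbers $\alpha(z_{n+1}-z_n)/2$ over all $n$ and the given pairs. For every generator $\psi$ of $\mathcal R$ there is $S\psi\in\mathcal T$ such that $\mathcal B_+\psi\approx S\psi$ and $S\psi-\psi$ has only exponents $\omega\ge\omega_0$. For the series \eqref{generators} this follows from \eqref{connection}, and the other generators satisfy $S\psi=\psi$. The same is then true for all $\psi\in\mathcal R$. By uniqueness, $S$ is a homomorphism commuting with $d/dp$. Extend it termwise to $\mathcal T$, leaving the exponentials fixed.

\emph{Step 4: the logarithm.} The operator $S-\mathrm{id}$ raises exponents by at least $\omega_0$. Hence $\Delta=\log S$ is defined by its power series, commutes with $d/dp$, and vanishes on $\mathcal K$ and on all $\partial_\alpha^dg$. Modulo exponents greater than any fixed $W$, the operator $S^l=\exp(l\Delta)$ is a polynomial in $l$. The terms linear in $l$ in $S^l(\psi\psi')=S^l\psi\,S^l\psi'$, $l\in\NN$, show that $\Delta$ is a derivation.

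By \eqref{connection}, $S$ acts on the Taylor series in $\alpha$ of the $\Phi_n$ as $(1-\theta T)/(1-\theta^{-1}T)$. Therefore $\Delta$ acts on them as
\[
\log(1-\theta T)-\log(1-\theta^{-1}T)=-\sum_{n\ge1}\frac{\theta^n-\theta^{-n}}{n}\,T^n .
\]
Together with \eqref{taylor} and \eqref{local}, this proves \eqref{delta}.
\end{proof}

\subsection{Coincidences between scaled zeros of Bessel functions}

\begin{lemma}\label{l:zeros}
Let $\mathcal P$ be a finite nonempty set of admissible pairs. For $(k,\alpha)\in\mathcal P$, let $\mathcal N$ be the set of $n\in\NN$ such that $\alpha j_{\nu,n}^2\ne\alpha'j_{\nu',m}^2$ for all $m$ and all other $(k',\alpha')\in\mathcal P$. The pair $(k,\alpha)$ can be chosen so that either
\begin{enumerate}[$(i)$]
\item $k\ne3$ and $\mathcal N$ has density one, or
\item $k=3$ and $\mathcal N$ contains all $n\equiv1\pmod Q$ for some $Q\in\NN$.
\end{enumerate}
In both cases $\mathcal N$ contains arbitrarily large coprime pairs.
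\end{lemma}

\begin{proof}
Suppose that some pair has $k\ne3$, and choose it. Then $\mu=4\nu^2\ne1$. Fix another pair, whose quantities we mark with primes. By \eqref{mcmahon}, a coincidence $\sqrt\alpha\,j_{\nu,n}=\sqrt{\alpha'}j_{\nu',m}$ implies
\begin{equation}\label{near}
\sqrt\alpha\,y_n-\sqrt{\alpha'}\,y_m'=O(1/n).
\end{equation}
If $\sqrt{\alpha/\alpha'}$ is irrational, such $n$ have density zero by Weyl's equidistribution theorem.

If it is rational, the left side of \eqref{near} lies in a fixed translate of a discrete subgroup of $\real$. It therefore vanishes for all large coincidences. If there are infinitely many of them, the next two terms of \eqref{mcmahon} give successively
\[
\alpha(\mu-1)=\alpha'(\mu'-1)\ne0,\qquad \alpha(7\mu-31)=\alpha'(7\mu'-31).
\]
Hence $\alpha=\alpha'$ and $\nu'=\pm\nu$. The equality $y_n=y_m'$ then shows that $\nu-\nu'$ is an even integer. As $\nu,\nu'>-1/2$, we get $\nu=\nu'$, a contradiction. This proves $(i)$.

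Now suppose that all pairs have $k=3$, so that $j_{\nu,n}=\pi n$. Choose the smallest $\alpha$. A coincidence means that $n/m=\sqrt{\alpha'/\alpha}>1$. The numerator of this fraction in lowest terms exceeds one and divides $n$. Statement $(ii)$ holds with $Q$ equal to the product of the finitely many such numerators.

For the coprime pairs, take $n,n+1$ in case $(i)$ and $n,n+Q$ in case $(ii)$.
\end{proof}

\subsection{Approximation of functions with an exponentially small jump}

\begin{lemma}\label{l:approx}
Let $h$ be real-valued and analytic on $(0,u_0]$. Suppose that it extends holomorphically to a disc around zero cut along the negative axis, and continuously to the closed upper half of this disc. Assume that
\[
\rho(x)\coloneqq-\frac1\pi\im h(-x+i0)\sim Cx^{-\gamma}e^{-\kappa/x},\qquad x\downarrow0,
\]
where $C\ne0$ and $\kappa>0$. Then $h$ has an asymptotic expansion at zero, and \eqref{a1}--\eqref{a4} hold.
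\end{lemma}

\begin{proof}
We may assume that $C>0$. Choose $\delta<\min(1,u_0)$, smaller than the radius of the disc, such that $\rho$ is within a factor of $2$ of its asymptotic form on $(0,\delta]$. Cauchy's formula in the cut disc of radius $\delta$ gives
\[
h=m+A,\qquad m(u)=\int_0^\delta\frac{\rho(x)}{x+u}\,dx .
\]
The function $A$ is the integral over the circle, so its Taylor coefficients are $O(\delta^{-n})$. As $A=h-m$, it is holomorphic near all of $[0,u_0]$.

\emph{Step 1: the expansion.} Expanding $1/(x+u)$, we get for $0<u\le\delta/2$
\[
h(u)-\sum_{n<N}h_nu^n=(-u)^N\Bigl(\int_{1/\delta}^\infty\frac{\rho(1/p)\,p^{N-1}}{1+up}\,dp+O(\delta^{-N})\Bigr).
\]
Let $\xi_N$ have the gamma distribution with shape $N+\gamma$ and rate $\kappa$. The integral equals $C\Gamma(N+\gamma)\kappa^{-N-\gamma}\,\mathbf E[q(\xi_N)/(1+u\xi_N)]$, where $q$ is bounded and $q(\infty)=1$. The ratio $(1+uN/\kappa)/(1+u\xi_N)$ lies between $1$ and $N/(\kappa\xi_N)$, and the latter tends to $1$ in $L^1$. Thus, as $N\to\infty$, uniformly in $u$,
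\begin{equation}\label{remainder}
h(u)-\sum_{n<N}h_nu^n=(1+o(1))\,\frac{C(-u)^N\Gamma(N+\gamma)\kappa^{-N-\gamma}}{1+uN/\kappa}.
\end{equation}
Dividing by $u^N$ and letting $u\downarrow0$ gives \eqref{a1}.

Put $y=\kappa/u$. The modulus of the main term in \eqref{remainder} is $Cu^{-\gamma}\Gamma(N+\gamma)y^{-N-\gamma}/(1+N/y)$. It decreases in $N$ while $0<N+\gamma\le y$, and increases once $N+\gamma\ge y+1$. By Stirling's formula, its minimum is asymptotic to $\frac12Cu^{-\gamma}\sqrt{2\pi/y}\,e^{-y}$. For bounded $N$, the remainder is at least a power of $u$, because the expansion does not terminate. This proves \eqref{a2}.

\emph{Step 2: polynomials.} Substitute $u=\frac{u_0}2(1-\cos s)$ and $x=\frac{u_0}2(\cosh\eta-1)$. Then
\[
\frac1{x+u}=\frac{2}{u_0\sinh\eta}\Bigl(1+2\sum_{n\ge1}e^{-n\eta}\cos ns\Bigr).
\]
The cosine coefficients of $A$ decrease geometrically. Up to such an error, those of $h$ are
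\[
c_n=\frac4{u_0}\int_0^\delta\frac{\rho(x)e^{-n\eta(x)}}{\sinh\eta(x)}\,dx .
\]
The integrand is positive, and $\eta(x)\sim2\sqrt{x/u_0}$ as $x\downarrow0$. Laplace's method gives
\[
\log c_n\sim-\min_{x>0}\bigl(\kappa/x+2n\sqrt{x/u_0}\bigr)=-3(\kappa n^2/u_0)^{1/3}.
\]
Since $|c_{N+1}|/2\le E_N\le\sum_{n>N}|c_n|$, we obtain \eqref{a3}.

\emph{Step 3: rational functions, lower bound.} A polynomial of degree $\lceil N/\sqrt{\log N}\rceil=o(N)$ approximates $A$ to within $\exp(-cN/\sqrt{\log N})$. It is therefore enough to prove \eqref{a4} for $m$. We use the identity
\begin{equation}\label{tanh}
-\int_0^\infty\log\tanh(s/2)\,ds=\pi^2/4
\end{equation}
and the monotonicity of its integrand.

Define $\tau$ by $e^{-2N\tau}=(\log N)^2/N$. For $s\in[0,2\tau]$ put
\[
v_l=\delta e^{-l\tau},\qquad x_i=\delta e^{-2i\tau-s},\qquad
w(u)=\prod_{l=0}^{2N+1}(u-v_l),\qquad Z(u)=\prod_{i=0}^N(u+x_i).
\]
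Each $x_i$ is within a factor $e^{2\tau}$ of $v_{2i}$ and $v_{2i+1}$. Hence $Z(u)^2/w(-u)$ and its reciprocal are at most $N^{O(1)}$ for $u>0$. Since $|x-x'|/(x+x')=\tanh(\frac12|\log(x/x')|)$, identity \eqref{tanh} gives
\begin{equation}\label{nodes}
|w'(v_l)|\ge\tfrac12w(-v_l)e^{-\pi^2/(2\tau)},\qquad
|Z'(-x_i)|\ge\tfrac12Z(x_i)e^{-\pi^2/(4\tau)}.
\end{equation}

Let $|m-P/Q|\le\varepsilon$ on $[0,u_0]$, with $\deg P,\deg Q\le N$. The function $Q^2m-PQ$ differs from $\int_0^\delta Q(-x)^2\rho(x)(x+u)^{-1}dx$ by a polynomial of degree at most $2N$. Taking the divided difference at the $2N+2$ nodes $v_l$, we get
\begin{equation}\label{divided}
0<\int_0^\delta\frac{Q(-x)^2}{w(-x)}\,\rho(x)\,dx\le\varepsilon\sum_l\frac{Q(v_l)^2}{|w'(v_l)|}.
\end{equation}
By Lagrange interpolation, $Q(v_l)=Z(v_l)\sum_iQ(-x_i)/\bigl(Z'(-x_i)(v_l+x_i)\bigr)$. The Cauchy--Schwarz inequality and \eqref{nodes} then yield
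\[
\sum_l\frac{Q(v_l)^2}{|w'(v_l)|}\le N^{O(1)}e^{\pi^2/\tau}\sum_i\frac{Q(-x_i)^2}{w(-x_i)}.
\]
Average over $s\in[0,2\tau]$. The last sum becomes
\[
\frac1{2\tau}\int_{x_*}^\delta\frac{Q(-x)^2}{w(-x)}\,\frac{dx}x,\qquad x_*=\delta e^{-2(N+1)\tau}.
\]
On $[x_*,\delta]$ we have $\rho(x)\ge\exp\{-O(N/(\log N)^2)\}$. So \eqref{divided} implies
\[
\log\varepsilon\ge-\pi^2/\tau-O\bigl(N/(\log N)^2\bigr)=-(2\pi^2+o(1))N/\log N .
\]

\emph{Step 4: rational functions, upper bound.} Removing $x<2/N$ from the integral changes $m$ by $O(e^{-\kappa N/3})$. With $y=u+1/N$, the remaining part is $m_1(y)=\int(x+y)^{-1}d\mu(x)$, where $\mu$ is a positive measure on $[1/N,1]$ and $m_1(y)\le m(0)$.

Let $y_1,\dots,y_N$ now be the geometric progression from $1/(N\log N)$ to $\log N$. Its logarithmic step is asymptotic to $(\log N)/N$. Put
\[
w(y)=\prod_l(y-y_l)^2,\qquad Z(y)=\prod_l(y+y_l),\qquad B(y)=\prod_l\frac{y-y_l}{y+y_l}.
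\]
The nodes extend beyond both ends of $[1/N,u_0+1]$ by a logarithmic distance that tends to infinity. By \eqref{tanh}, uniformly on this interval,
\begin{equation}\label{blaschke}
|B(y)|\le\exp\{-(\pi^2/2+o(1))N/\log N\}.
\end{equation}

Set $d\tilde\mu(x)=d\mu(x)/w(-x)$. Let $Q$ have degree $N$, with $Q(-x)$ orthogonal in $L^2(\tilde\mu)$ to all polynomials of lower degree. By orthogonality,
\[
\mathcal E(y)\coloneqq\frac{w(y)}{Q(y)^2}\int\frac{Q(-x)^2}{x+y}\,d\tilde\mu(x)
=\frac{w(y)}{Q(y)}\int\frac{Q(-x)}{x+y}\,d\tilde\mu(x).
\]
The second expression shows that $Q\,(m_1-\mathcal E)$ is a polynomial. The first shows that it is $O(y^{N-1})$ at infinity. Hence $m_1-\mathcal E$ is rational of degree at most $N$.

For fixed $y$, the difference $Z(-x)/Z(y)-Q(-x)/Q(y)$ equals $x+y$ times a polynomial in $x$ of degree less than $N$. Using orthogonality once more, we obtain
\[
0\le\mathcal E(y)\le\frac{w(y)}{Z(y)^2}\int\frac{Z(-x)^2}{x+y}\,d\tilde\mu(x)
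=B(y)^2\int\frac{B(x)^2}{x+y}\,d\mu(x).
\]
By \eqref{blaschke}, this is at most $\exp\{-(2\pi^2+o(1))N/\log N\}$, which proves \eqref{a4}.
\end{proof}

\end{document}
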